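# A Short Proof of Screening Consistency for Profile Forward Selection with Uncorrelated Main Effects and Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Forward selection under the marginality principle admits an interaction only after both of its parents. Xia and Yan adapted it to partially linear models. Their main theorem states that the resulting algorithm, iPFSM, finds every important term with probability tending to one. We show by a counterexample that the printed statement lacks a condition on the design. We then give a short, self-contained proof for well-conditioned designs in which the profiled main effects are uncorrelated with the profiled interactions. These include well-conditioned normal covariates independent of the index variable. Under strong heredity and the signal, tail and smoothing conditions used in the original proof, we obtain the original conclusion over its whole range of dimensions. If the nonzero coefficients are at least of order $n^{-\xi_{\min}}$ and number $O(n^{\xi_0})$, the required number of steps falls from order $n^{2\xi_0+4\xi_{\min}}$ to order $n^{2\xi_{\min}}$. The selection step is analysed in the population, and the sample enters only through one entrywise bound on a Gram matrix.

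**Keywords:** Partially Linear Model, Forward Regression, Strong Heredity, Marginality Principle, Screening Consistency

## 1. Introduction

With many predictors, a search over all pairwise interactions is expensive, so it is natural to consider only interactions whose parents have been selected. We study this strategy in the partially linear model of Engle et al. [1] with second-order terms,

$$Y=\sum_{k=1}^{p}\beta_kX_k+\sum_{1\le k\le l\le p}\beta_{(k,l)}X_kX_l+m(U)+\varepsilon. \tag{1}$$

Here $U$ is an index variable, $m$ is an unknown function, and $E(\varepsilon\mid X,U)=0$. We observe $n$ independent copies of $(Y,X,U)$, whose law and dimension may depend on $n$.

Wang [2] proved screening consistency of forward regression by a counting argument: each step taken while an important variable is missing removes a definite part of the residual sum of squares. Liang, Wang and Tsai [3] extended the argument to partially linear models. Hao and Zhang [4] introduced forward selection under the marginality principle and analysed it for normal covariates. They observed that main effects and interactions are then uncorrelated; see also [5]. Das and Kempe [6] bounded the gain of an unrestricted forward step by a smallest eigenvalue, and Kozbur [7] applied their bound to sparse regression. Recently Li, Jia and Song [8] obtained screening in $O(n^{\xi_0+2\xi_{\min}})$ steps for partially linear models with measurement error and no interactions.

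For model (1), Xia and Yan [9] proposed the algorithms iPFST and iPFSM. Their main result, Theorem 3, asserts screening consistency of iPFSM. However, that statement is false as printed (Proposition 1), so any proof must add a hypothesis. Their proof uses normality of the covariates without stating it, through a lemma of Bickel and Levina [10]. Under their other conditions, we prove the theorem, with its constant and its full range of exponents, when the profiled covariates are normal and independent of $U$ (Theorem 2). It follows from a sharper result for well-conditioned designs with uncorrelated main effects and interactions (Theorem 1).

The argument used in [2–4, 9] works with sample projections. It bounds sparse sample eigenvalues, splits each gain into a signal part and error parts, and controls the projected noise over all small models. The proof in [8] also works with sample gains, using eigenvalue and score bounds. We instead bound the gain in the population, where the noise and the unavailable interactions drop out exactly. We then compare sample and population residual variances directly. No projection matrix, decomposition of the gain, or union bound over models is needed, and no concentration theorem is quoted.

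The ingredients have precedents. The count is Wang's, and Lemma 1 combines a one-step bound in the style of [2, 6] with the orthogonality found in [4]. Comparing a greedy path with population quantities appears in Ing and Lai [11] and in Zheng, Hong and Li [12]. The first inequality in (6) is a device of Greenshtein and Ritov [13], and Lemma 3 uses standard Chernoff and truncation arguments. Our contribution is the short route through these ideas, the resulting bound for iPFSM, and the counterexample.

Section 2 defines the algorithms, and Section 3 states the conditions and results. Section 4 gives the counterexample. Section 5 proves the positive results.

## 2. Variable Selection Method

### 2.1. Profile Forward Selection (PFS)

As in [9], $Y$ and each $X_k$ have mean 0 and variance 1. Put

$$\mathcal P_1=\{1,\dots,p\},\quad \mathcal P_2=\{(k,l):1\le k\le l\le p\},\quad \mathcal P=\mathcal P_1\cup\mathcal P_2,\quad \mathcal P_0=\{0\}\cup\mathcal P.$$

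Let $\beta=(\beta_j)_{j\in\mathcal P}$ have support $\mathcal T$, assumed nonempty. Write $\mathcal T_1=\mathcal T\cap\mathcal P_1$, $\mathcal T_2=\mathcal T\cap\mathcal P_2$ and $d_0=|\mathcal T|$.

Set $X_0=Y$ and $X_{(k,l)}=X_kX_l$. For $j\in\mathcal P_0$, define $G_j(U)=E(X_j\mid U)$ and the profiled variable $V_j=X_j-G_j(U)$. Then (1) becomes

$$V_0=\sum_{j\in\mathcal P}\beta_jV_j+\varepsilon,\qquad E(\varepsilon V_j)=0\quad(j\in\mathcal P). \tag{2}$$

Given smoothing weights $\omega_{ir}$ that depend only on $U_1,\dots,U_n$, the $i$th observation of $V_j$ is estimated by $\hat V_{ij}=X_{ij}-\sum_{r=1}^n\omega_{ir}X_{rj}$. Define

$$Q(b)=E\Big(V_0-\sum_{j\in\mathcal P}b_jV_j\Big)^2,\qquad \hat Q(b)=\frac1n\sum_{i=1}^n\Big(\hat V_{i0}-\sum_{j\in\mathcal P}b_j\hat V_{ij}\Big)^2.$$

Let $\rho(S)$ and $\hat\rho(S)$ be their minima over vectors $b$ supported on $S\subset\mathcal P$. Note that $\rho(S)\le EV_0^2\le1$.

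A PFS step adds to the current set $S$ a candidate $j\notin S$ that minimizes $\hat\rho(S\cup\{j\})$. Ties may be broken arbitrarily. If no candidate remains, $S$ is unchanged.

### 2.2. The Two-stage Algorithm (iPFST)

Starting from the empty set, the first stage takes $t_1$ PFS steps with candidates $\mathcal P_1$. The second stage takes $t_2$ further steps, whose candidates are the pairs $(k,l)$ with both parents selected in the first stage.

### 2.3. The Algorithm Based on the Marginality Principle (iPFSM)

Start from $\mathcal S_0=\varnothing$. Obtain $\mathcal S_{t+1}$ from $\mathcal S_t$ by one PFS step with candidates

$$\mathcal P_1\cup\{(k,l)\in\mathcal P_2:k,l\in\mathcal S_t\}.$$

## 3. Asymptotic Properties of Variable Selection

Let $\Sigma$ and $\Sigma^{(1)}$ be the covariance matrices of $(V_j)_{j\in\mathcal P}$ and $(V_j)_{j\in\mathcal P_1}$. Constants do not depend on $n$, and $C$ may change from line to line. The exponents $\xi,\xi_0,\xi_{\min}$ are nonnegative, and the other constants are positive.

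Theorem 3 of [9] has the following hypotheses. We keep its labels for the first four.

**(B1)** The error is normal and independent of $(X,U)$.

**(B3)** $\|\beta\|\le C_\beta$ and $\min_{j\in\mathcal T}|\beta_j|\ge v_\beta n^{-\xi_{\min}}$.

**(H1)** $\sqrt{\tau_{\min}}<\lambda_{\min}(\Sigma^{(1)})\le\lambda_{\max}(\Sigma^{(1)})<\tau_{\max}/2$, where $\tau_{\min}<1/4$ and $\tau_{\max}>1$.

**(H2)** $\log p\le vn^{\xi}$, $d_0\le vn^{\xi_0}$ and $\xi+6\xi_0+12\xi_{\min}<1/2$.

**(SH)** If $(k,l)\in\mathcal T_2$, then $k,l\in\mathcal T_1$.

Condition (SH) is strong heredity. In [9] it is called the strong genetic condition and is printed as an equivalence; we need only this direction. The conclusion asserted there is

$$P(\mathcal T\subset\mathcal S_t)\to1\quad\text{for } t\ge Kvn^{2\xi_0+4\xi_{\min}},\qquad K=2\tau_{\max}vC_\beta^2\tau_{\min}^{-2}v_\beta^{-4}. \tag{3}$$

The proof in [9] also relies on that paper's smoothing and tail conditions (B5)–(B7). We use them in the following form.

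**(A1)** For $0\le j\le p$, the functions $G_j$ are uniformly bounded and uniformly Lipschitz, and $Ee^{2a|V_j|}\le C$ for a constant $a$.

**(A2)** $\sum_r\omega_{ir}=1$ for every $i$, and

$$\max_{i,r}|\omega_{ir}|=O_p(n^{-3/4}),\qquad \max_i\sum_r|\omega_{ir}|\min(1,|U_i-U_r|)=O_p(n^{-1/4}).$$

**Remark 1.** These conditions ask for no more than the proof in [9] uses. The Lipschitz and moment bounds are in (B5) and (B7). The proof of Lemma 1 there takes the $G_j$ to be bounded and treats each row of weights as a probability vector. Condition (B6) requires weights of size $O(n^{-4/5})$, with total weight $O(c_n)$ beyond distance $c_n=n^{-2/5}\log n$. For such weights, (A2) follows.

The relaxation matters. If $U$ is uniform on $[0,1]$, only $O_p(nc_n)$ observations lie within $c_n$ of $U_1$, so (B6) would force $\sum_r\omega_{1r}\to0$. In contrast, (A2) holds for averages over $\lceil n^{1/4}\rceil$ equal bins.

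Next we state the design condition, in a general form and in a normal form.

**(D)** (i) $E(V_jV_{j'})=0$ for $j\in\mathcal P_1$ and $j'\in\mathcal P_2$. (ii) $\lambda_{\min}(\Sigma)\ge\tau_{\min}$ and $\max_{j\in\mathcal P}EV_j^2\le\kappa$, for a constant $\kappa$. (iii) The bounds in (A1) also hold for $j\in\mathcal P_2$.

**(N)** The vector $(V_1,\dots,V_p)$ is normal and independent of $U$.

Condition (N) holds if $X$ is normal and independent of $U$. It also allows the mean of $X$ to vary with $U$.

**Theorem 1.** Assume (B3), (SH), (A1), (A2) and (D). Suppose that $\log p\le vn^\xi$ and $\xi+8\xi_{\min}<1/2$. Then, for every constant $A>\kappa\tau_{\min}^{-2}v_\beta^{-2}$, iPFSM satisfies

$$P(\mathcal T\subset\mathcal S_t)\to1\quad\text{for } t\ge An^{2\xi_{\min}}.$$

The corrected form of the main theorem of [9] follows. It does not need (B1).

**Theorem 2.** Assume (B3), (H1), (H2), (SH), (A1) and (A2). Assume also either (N), or (D) with $\kappa<2\tau_{\max}$. Then (3) holds. In fact, $P(\mathcal T\subset\mathcal S_t)\to1$ whenever

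$$t\ge t^*:=2\tau_{\max}\tau_{\min}^{-2}v_\beta^{-2}n^{2\xi_{\min}},$$

and the threshold in (3) is at least $d_0^3t^*$.

The same argument applies to the two-stage algorithm.

**Corollary 1.** Under the assumptions of Theorem 2, let $t_1,t_2\ge t^*$ and $t_1=O(n^{\xi_0+4\xi_{\min}})$. With probability tending to one, iPFST selects all of $\mathcal T_1$ in its first stage and all of $\mathcal T_2$ in its second.

The results for iPFST in [9] are stated without proof in the wider range $\xi+6\xi_0+12\xi_{\min}<1$. Corollary 1 does not claim that range.

## 4. A Counterexample to the Printed Statement

Inequality (21) of [9] compares the chosen term with every missing important term, including interactions that are not yet candidates. The following example shows that this gap cannot be closed under the printed hypotheses. It is related to an example of Turlach [14], which, however, violates strong heredity once the covariates are centred [5].

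**Proposition 1.** Let $p=n\ge3$, and break ties by an independent, uniformly random ordering of $\mathcal P$. There is a model satisfying (B1), (B3), (H1), (H2), (SH), (A1), (D)(ii) and (D)(iii), with $\xi_0=\xi_{\min}=0$, such that for all weights and all $t$,

$$P(\mathcal S_t\cap\mathcal T\ne\varnothing)\le\frac{2t}{n-1}.$$

In particular, (3) fails.

*Proof.* Take the following variables to be independent: $W_1,W_3,\dots,W_p$ uniform on $\{-1,0,1\}$; $F$ uniform on $\{0,1\}$; $\varepsilon\sim N(0,3/4)$; and an arbitrary $U$. Define $W_2\in\{-1,0,1\}$ by $W_2\equiv W_1+F\pmod 3$, and put $X_k=\sqrt{3/2}\,W_k$.

The difference $L=W_2-W_1$ is $0$ when $F=0$, and is $1$ or $-2$ when $F=1$. Hence $L^2+L=2F$. Set

$$Y=\tfrac12(L^2+L)-\tfrac12+\varepsilon=F-\tfrac12+\varepsilon.$$

This is model (1) with fixed coefficients and $\mathcal T=\{1,2,(1,1),(1,2),(2,2)\}$. So (SH) holds, even as an equivalence. The covariates are bounded, every $G_j$ is constant, and (H2) holds with $\xi=1/4$.

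It remains to check the eigenvalues. The matrix $\Sigma$ is block diagonal, with blocks indexed by $\mathcal T$, by $\{(1,k),(2,k)\}$ for $k\ge3$, and by singletons. The singletons have variance $1$ or $1/2$. Each $2\times2$ block is the covariance matrix of $(X_1,X_2)$, whose correlation is $1/4$.

The block for $\mathcal T$ does not depend on $n$ and is nonsingular. Indeed, suppose a polynomial of degree at most two vanishes on the support of $(W_1,W_2)$. It vanishes at three points of the diagonal, so it equals $w_2-w_1$ times an affine function. That function vanishes at the noncollinear points $(-1,0),(0,1),(1,-1)$ and is therefore zero. Thus (H1) and (D)(ii) hold with suitable constants.

Now run iPFSM with $X_2$ deleted. The remaining $p-1$ covariates are independent and identically distributed, and are independent of $(Y,U)$. By symmetry, this run selects index 1 within $t$ steps with probability at most $t/(p-1)$. The same holds with 1 and 2 exchanged, because $W_2$ is also uniform and independent of $F$.

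In the full run, the first element of $\mathcal T$ to enter must be 1 or 2. Up to and including that step, the full run agrees with the run in which the other covariate is deleted. Adding the two probabilities gives the bound. ∎

Since $U$ and the weights are arbitrary, the smoothing conditions do not exclude this example. For instance, a constant $U$ with $\omega_{ir}=1/n$ satisfies both (A2) and (B5)–(B7) of [9].

## 5. Proof of Theorems

We use three lemmas. The first two are deterministic. Put

$$\Delta=\kappa^{-1}\tau_{\min}^2v_\beta^2n^{-2\xi_{\min}},\qquad \delta=\max_{j,j'\in\mathcal P_0}\Big|\frac1n\sum_{i=1}^n\hat V_{ij}\hat V_{ij'}-E(V_jV_{j'})\Big|.$$

**Lemma 1.** Assume (B3) and (D), and let $\mathcal T\not\subset S$. Put $J=\mathcal T_1\setminus S$ if this set is nonempty, and $J=\mathcal T_2\setminus S$ otherwise. Then some $j\in J$ satisfies

$$\rho(S\cup\{j\})\le\rho(S)-\Delta. \tag{4}$$

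*Proof.* Let $R$ be the population residual of $V_0$ on $(V_j)_{j\in S}$, so that $E(RV_j)=0$ for $j\in S$. By (2), $R=\varepsilon+\sum_ju_jV_j$, where $u_j=\beta_j$ for $j\notin S$.

Let $\mathcal B$ be whichever of $\mathcal P_1,\mathcal P_2$ contains $J$, and put $R_{\mathcal B}=\sum_{j\in\mathcal B}u_jV_j$. By (2) and (D)(i), $R-R_{\mathcal B}$ is orthogonal to $R_{\mathcal B}$. Therefore

$$\sum_{j\in J}\beta_jE(RV_j)=E(RR_{\mathcal B})=ER_{\mathcal B}^2\ge\tau_{\min}\sum_{j\in J}\beta_j^2. \tag{5}$$

So $|E(RV_j)|\ge\tau_{\min}|\beta_j|$ for some $j\in J$. Subtracting the best multiple of $V_j$ from $R$ lowers its second moment by $\{E(RV_j)\}^2/EV_j^2\ge\Delta$. ∎

**Lemma 2.** Assume $\lambda_{\min}(\Sigma)\ge\tau_{\min}$, and put $\eta=(1+2/\tau_{\min})(t+1)\delta$. If $\eta\le1$, then $|\hat\rho(S)-\rho(S)|\le2\eta$ for every $S$ with $|S|\le t$.

*Proof.* Let $b$ be supported on $S$. Since $EV_0^2\le1$, we have $\tau_{\min}\|b\|^2\le E(\sum_jb_jV_j)^2\le2+2Q(b)$. Expanding the squares and applying the Cauchy–Schwarz inequality gives

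$$|\hat Q(b)-Q(b)|\le\delta(1+\|b\|_1)^2\le\delta(t+1)(1+\|b\|^2)\le\eta\{1+Q(b)\}. \tag{6}$$

Thus $(1-\eta)Q(b)-\eta\le\hat Q(b)\le(1+\eta)Q(b)+\eta$. Minimize over $b$ and use $\rho(S)\le1$. ∎

**Lemma 3.** Assume (A1), (A2) and (D)(iii). Put $\ell=\log(n|\mathcal P_0|)$ and $h=n^{-1/4}\ell^{1/2}$. If $h\to0$, then $\delta=O_p(h)$.

*Proof.* We apply Markov's inequality twice, each time after using

$$e^x\le1+x+x^2e^{|x|}. \tag{7}$$

*Sampling error.* Fix $j,j'$ and put $Z=V_jV_{j'}$. Since $\sqrt{|Z|}\le\max(|V_j|,|V_{j'}|)$, we have $Ee^{2a\sqrt{|Z|}}\le C$, and hence $E(Z^2e^{a\sqrt{|Z|}})\le C$. The truncated variable $Z'=Z\,I(|Z|\le a^2n)$ satisfies

$$|Z'|/\sqrt n\le a\sqrt{|Z|},\qquad |EZ'-EZ|\le C/n,\qquad P(Z'\ne Z)\le Ce^{-2a^2\sqrt n}.$$

By (7) and the first two bounds, $Ee^{\pm Z'/\sqrt n}\le\exp(\pm EZ/\sqrt n+C/n)$. So the sample mean of $Z'$ satisfies $E\exp\{\pm\sqrt n(\bar Z'-EZ)\}\le e^C$. As $h^2=\ell/\sqrt n$,

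$$P(|\bar Z-EZ|>3h^2)\le Ce^{-3\ell}+Cne^{-2a^2\sqrt n}.$$

There are at most $e^{2\ell}$ pairs $(j,j')$, and $\log n\le\ell=o(\sqrt n)$. Hence, with probability tending to one,

$$\max_{j,j'}\Big|\frac1n\sum_iV_{ij}V_{ij'}-E(V_jV_{j'})\Big|\le3h^2. \tag{8}$$

*Smoothing error.* Since each row of weights sums to one,

$$\hat V_{ij}-V_{ij}=\sum_r\omega_{ir}\{G_j(U_i)-G_j(U_r)\}-\zeta_{ij},\qquad \zeta_{ij}=\sum_r\omega_{ir}V_{rj}.$$

We have $|G_j(U_i)-G_j(U_r)|\le C\min(1,|U_i-U_r|)$. By (A2), the first sum is $O_p(n^{-1/4})$ uniformly in $i$ and $j$.

Put $w=\max_{i,r}|\omega_{ir}|$ and $\lambda=w^{-1}\sqrt{\ell/n}$. Then $|\lambda\omega_{ir}|\le\sqrt{\ell/n}\le a$ for large $n$. Given $U_1,\dots,U_n$, the numbers $\lambda\omega_{ir}$ are fixed, and $V_{1j},\dots,V_{nj}$ are independent and centred. By (7),

$$Ee^{\pm\lambda\zeta_{ij}}\le E\prod_{r=1}^n\Big\{1+\frac{\ell}{n}E\big(V_{rj}^2e^{a|V_{rj}|}\mid U_r\big)\Big\}\le\Big(1+\frac{C\ell}{n}\Big)^n\le e^{C\ell}.$$

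The second inequality holds because the factors are independent. There are $e^\ell$ pairs $(i,j)$. So, with probability at least $1-2e^{-\ell}$,

$$\max_{i,j}|\zeta_{ij}|\le(C+2)\ell/\lambda=(C+2)\,w\sqrt{n\ell}.$$

By (A2), it follows that $q:=\max_{i,j}|\hat V_{ij}-V_{ij}|=O_p(h)$.

Finally, (8) gives $M:=\max_j(n^{-1}\sum_iV_{ij}^2)^{1/2}=O_p(1)$. By the Cauchy–Schwarz inequality, replacing $V$ by $\hat V$ changes each average in (8) by at most $2Mq+q^2=O_p(h)$. ∎

**Proof of Theorem 1.** The path is nested, so we may take $t=\lceil An^{2\xi_{\min}}\rceil$. Then $t\Delta\ge A_0:=A\tau_{\min}^2v_\beta^2/\kappa>1$. Since $\ell=O(n^\xi+\log n)$ and $\xi+8\xi_{\min}<1/2$,

$$th/\Delta=O\big(n^{4\xi_{\min}-1/4}\ell^{1/2}\big)\to0.$$

As $\Delta$ is bounded, $th\to0$ as well. Lemmas 2 and 3 therefore give

$$\theta:=\max_{|S|\le t}|\hat\rho(S)-\rho(S)|=O_p(th)=o_p(\Delta).$$

Suppose that $\mathcal T\not\subset\mathcal S_t$. For each $s<t$, apply Lemma 1 to $\mathcal S_s$. The resulting index $j$ is a candidate: either it is a main effect, or $\mathcal T_1\subset\mathcal S_s$ and its parents are present by (SH). The algorithm does at least as well as $j$, so

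$$\hat\rho(\mathcal S_{s+1})\le\hat\rho(\mathcal S_s\cup\{j\})\le\hat\rho(\mathcal S_s)-\Delta+2\theta.$$

Summing over $s$ gives $t(\Delta-2\theta)\le\hat\rho(\varnothing)\le1+\theta$, and hence

$$1-2\theta/\Delta\le(1+\theta)/A_0. \tag{9}$$

In probability, the left side tends to $1$ and the right side to $1/A_0<1$. So the probability of (9) tends to zero. ∎

**Proof of Theorem 2.** We first show that, in case (N), condition (D) holds with $\kappa=2<2\tau_{\max}$. Write $\sigma_{kl}=E(V_kV_l)$. Since $X_k=G_k+V_k$,

$$G_{(k,l)}=G_kG_l+\sigma_{kl},\qquad V_{(k,l)}=(V_kV_l-\sigma_{kl})+(G_kV_l+G_lV_k). \tag{10}$$

The $G_k$ are bounded and Lipschitz, and the $V_k$ are normal with variance at most 1. So (D)(iii) holds, after decreasing $a$ if necessary. Odd moments of a centred normal vector vanish, and $EG_k=EX_k=0$. Together with independence from $U$, these facts give (D)(i). They also show that every quadratic bracket in (10) is orthogonal to every linear one.

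For $u\in\mathbb R^{\mathcal P_2}$, let $\Gamma$ be the symmetric matrix of the quadratic form $\sum_{k\le l}u_{(k,l)}x_kx_l$. Its Frobenius norm satisfies $2\|\Gamma\|_F^2\ge\|u\|^2$. Dropping the linear brackets, and using the variance of a normal quadratic form and (H1), we get

$$E\Big(\sum_{j\in\mathcal P_2}u_jV_j\Big)^2\ge2\operatorname{tr}\{(\Gamma\Sigma^{(1)})^2\}\ge2\lambda_{\min}(\Sigma^{(1)})^2\|\Gamma\|_F^2\ge\tau_{\min}\|u\|^2.$$

Also $\lambda_{\min}(\Sigma^{(1)})>\sqrt{\tau_{\min}}>\tau_{\min}$. By (D)(i), it follows that $\lambda_{\min}(\Sigma)\ge\tau_{\min}$. With $s_k=\sigma_{kk}=1-EG_k^2\in[0,1]$, (10) also gives

$$EV_{(k,l)}^2\le2s_ks_l+2(1-s_k)s_l+2(1-s_l)s_k=2-2(1-s_k)(1-s_l)\le2.$$

Thus, in either case, (D) holds with $\kappa<2\tau_{\max}$. Condition (H2) implies $\xi+8\xi_{\min}<1/2$, so Theorem 1 applies with $A=2\tau_{\max}\tau_{\min}^{-2}v_\beta^{-2}$. Finally, (B3) gives $C_\beta^2\ge d_0v_\beta^2n^{-2\xi_{\min}}$, and therefore

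$$\frac{Kvn^{2\xi_0+4\xi_{\min}}}{t^*}=(vn^{\xi_0})^2\,\frac{C_\beta^2}{v_\beta^2n^{-2\xi_{\min}}}\ge d_0^3.$$

This proves (3). ∎

**Proof of Corollary 1.** Put $t=\lceil t^*\rceil$, and define $\theta$ as above but over sets of size at most $t_1+t$. Condition (H2) implies $\xi+2\xi_0+12\xi_{\min}<1/2$. So Lemmas 2 and 3 give $\theta=O_p(n^{\xi_0+4\xi_{\min}}h)=o_p(\Delta)$.

If the first stage misses an element of $\mathcal T_1$, Lemma 1 supplies a candidate satisfying (4) at each of its first $t$ steps. If the first stage succeeds and the second misses an element of $\mathcal T_2$, Lemma 1 and (SH) do the same for the second stage. Both stages start with $\hat\rho\le\hat\rho(\varnothing)$. Either failure therefore implies (9), whose probability tends to zero. ∎
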